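# A short proof of the likelihood ratio formula for diffusions conditioned on a terminal bearing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van der Meulen proved that a semilinear diffusion, conditioned on the direction of its terminal position, has a law equivalent to that of a guided process, and he identified the likelihood ratio. We give a short, self-contained proof. It rests on one estimate: Itô's formula for the logarithm of the guiding function, weighted by the square root of the remaining time, shows that the time integral of the norm of the guiding term has Gaussian tails. The theorem then follows from Girsanov's theorem before the terminal time and dominated convergence. Bounded and linearly growing nonlinearities are treated together. The estimate also shows that the guided process extends to the terminal time for every bearing and that, for a bounded nonlinearity, the importance weights have moments of all orders.

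*Keywords:* guided process; Doob's $h$-transform; absolute continuity; bearings-only tracking

2020 Mathematics Subject Classification: Primary 60J60; Secondary 60H10, 65C05

## 1. Introduction

In bearings-only tracking, a sensor records the direction of a moving target but not its distance. Following van der Meulen [11], let the state of the target solve
$$
dZ_t=BZ_t\,dt+qf(t,Z_t)\,dt+q\,dW_t,\qquad Z_0=z_0, \tag{1}
$$
where $B\in\mathbb R^{d\times d}$, $q\in\mathbb R^{d\times m}$, and $W$ is an $m$-dimensional Brownian motion. The position is $X_t=CZ_t\in\mathbb R^p$, and the observation is $U=X_T/\|X_T\|$.

When $f\equiv0$, the density $u\mapsto g_u(t,z)$ of $U$ given $Z_t=z$ is a Gaussian integral. Put $\theta_u=q^\top\nabla_z\log g_u$. For general $f$, the *guided process* for the bearing $u$ is the solution of
$$
dZ^\circ_t=BZ^\circ_t\,dt+qf(t,Z^\circ_t)\,dt+q\theta_u(t,Z^\circ_t)\,dt+q\,dW_t,\qquad Z^\circ_0=z_0. \tag{2}
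$$
The main theorem of [11] (Theorem 6.2 there) says that, for almost every $u$, the law of $Z$ given $U=u$ is equivalent to the law of $Z^\circ$, with density proportional to $\exp\big(\int_0^Tf^\top\theta_u\,ds\big)$. The difficulty is that $\theta_u$ is singular at time $T$.

We reprove this theorem, together with the well-posedness result on which it depends and its extension to linear growth [11, Theorem 6.1 and Corollary 6.1].

### 1.1. Approach

The proof in [11] passes through the conditioned *linear* model. Its law is constructed by disintegration, shown to solve a stochastic differential equation, and compared with each of the two laws in the theorem. The two densities contain stochastic integrals up to time $T$, defined under mutually singular measures, and these have to be matched. The guided process is obtained from a weak solution by the Yamada–Watanabe theorem. Linear growth requires a further argument.

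We work with $Z^\circ$ directly. By Itô's formula, $\frac12\int_0^t\|\theta_u\|^2ds$ equals the increment of $\log g_u(t,Z_t^\circ)$, up to terms linear in $\theta_u$. A crude upper bound shows that $\log g_u$ blows up at most logarithmically as $t\uparrow T$, and the weight $\sqrt{T-t}$ removes such a divergence. The reciprocal of this weight is integrable, so the Cauchy–Schwarz inequality then bounds $\int_0^T\|\theta_u\|\,ds$ (Theorem 3.1).

This one bound rules out explosion, gives the limit of $Z_t^\circ$ at $T$, and dominates the weights. It only remains to let $t\uparrow T$ in the Girsanov formula on $[0,t]$ (Theorem 3.2). The conditioned linear model and the closed form of $\nabla_z\log g_u$ are not needed. From stochastic calculus we use Itô's formula, Girsanov's theorem for bounded integrands, and the maximal inequality for positive local martingales.

### 1.2. Related work

The setting and Theorem 3.2 are due to van der Meulen [11]. Comparison with a conditioned Gaussian process, on which his proof is based, also appears in [4] and [7].

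Guided processes of the form (2) were introduced in [10]. The change of measure on $[0,t]$, and the plan of letting $t\uparrow T$ in it, come from that paper and its successors [1, 3]. There the limit is justified by controlling the rate at which the process approaches its target, together with assumptions on the transition densities of the nonlinear model. Those papers allow state-dependent noise, which we do not consider.

The relation between the energy of a drift and the logarithm of a density is classical; see Föllmer [6]. Integrability of the drift up to the terminal time is also the central issue in proving that a bridge is a semimartingale. It has been studied through the logarithm of the heat kernel, on manifolds in [2, 5, 8] and for hypoelliptic diffusions in [9]. We claim no novelty for these ideas. Our contribution is the observation that a weighted, pathwise form of the energy relation suffices for the whole theorem.

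### 1.3. Outline

Section 2 records three elementary properties of $g_u$. Section 3 proves the estimate and deduces the theorem. The appendix gives the routine localisation of Girsanov's theorem.

### 1.4. Notation

We write $Q=qq^\top$ and $\tau(t)=T-t$. The $N(y,\Sigma)$ density is $\varphi(\,\cdot\,;y,\Sigma)$, and $\varsigma$ is surface measure on $S^{p-1}$, where $p\ge2$. The space $\Omega=C([0,T],\mathbb R^d)$ carries the supremum norm. The letter $c$ denotes a positive constant that may change between occurrences. It may depend on the model and on $T$, but not on $u$, $t$ or $z$.

## 2. Linear model ($f\equiv0$)

Let
$$
L(t)=Ce^{B\tau(t)},\qquad \Sigma(t)=\int_t^TL(s)QL(s)^\top ds .
$$
As in [11], $\Sigma(t)$ is assumed to be positive definite for every $t<T$. In the linear model, $X_T$ given $Z_t=z$ has law $N(L(t)z,\Sigma(t))$. By polar coordinates, its direction has $\varsigma$-density
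$$
g_u(t,z)=\int_0^\infty R^{p-1}\varphi\big(Ru;L(t)z,\Sigma(t)\big)\,dR .
$$

**Lemma 2.1.**

(i) *The function $g_u(t,z)$ is positive and smooth on $S^{p-1}\times[0,T)\times\mathbb R^d$, and*
$$
\Big(\partial_t+(Bz)^\top\nabla_z+\tfrac12\operatorname{tr}(Q\nabla_z^2)\Big)\log g_u=-\tfrac12\|\theta_u\|^2 .
$$

(ii) *On the same set, $\log g_u(t,z)\le c\,(1+\|z\|+|\log\tau(t)|)$.*

(iii) *If $\psi$ is continuous on $S^{p-1}$, and $z_t\to z$ as $t\uparrow T$ with $Cz\neq0$, then*
$$
\int\psi(u)\,g_u(t,z_t)\,\varsigma(du)\to\psi(Cz/\|Cz\|).
$$

*Proof.* (i) Locally uniformly in $(u,t,z)$, each derivative of the integrand has Gaussian decay in $R$. We may therefore differentiate under the integral. Since $L'=-LB$ and $\Sigma'=-LQL^\top$, the displayed operator annihilates $\varphi(x;L(t)z,\Sigma(t))$ for each $x$, and hence annihilates $g_u$. The chain rule gives the equation for $\log g_u$.

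(ii) The function $\det\Sigma(t)$ is analytic on $\mathbb R$ and positive on $[0,T)$. Its zero at $T$ thus has a finite order $k$, and $\det\Sigma(t)\ge\tau(t)^k/c$ on $[0,T]$. Using $\Sigma(t)\le\Sigma(0)$ and $\|Ru-y\|\ge|R-\|y\||$, we get
$$
g_u(t,z)\le c\,\tau(t)^{-k/2}\int_0^\infty R^{p-1}e^{-(R-\|L(t)z\|)^2/c}\,dR\le c\,\tau(t)^{-k/2}(1+\|z\|)^{p-1}.
$$

(iii) The laws $N(L(t)z_t,\Sigma(t))$ converge weakly to the point mass at $Cz$. The bounded function $x\mapsto\psi(x/\|x\|)$ is continuous at that point. ∎

## 3. Guided process for the nonlinear model

The following assumption includes the case of bounded $f$.

**Assumption 3.1.** The map $f:[0,T]\times\mathbb R^d\to\mathbb R^m$ is measurable and satisfies $\|f(t,z)\|\le K(1+\|z\|)$. On each ball it is Lipschitz in $z$, with a constant independent of $t$.

Call a measurable function on $[0,T)\times\mathbb R^d$ *admissible* if, on each compact subset, it is bounded and uniformly Lipschitz in $z$. Both $f$ and $\theta_u$ are admissible, the latter because it is smooth. For an admissible drift $b$, the equation
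$$
Y_t=z_0+\int_0^tb(s,Y_s)\,ds+qW_t \tag{3}
$$
is, for each path of $W$, an ordinary differential equation for $Y-qW$. Picard iteration gives a unique maximal solution on an interval $[0,\zeta)$, where $\zeta=T$ unless the solution is unbounded. The solution is adapted to $W$, and in the case of (2) it is jointly measurable in $(u,W)$. By linear growth and Gronwall's inequality, (1) has a unique strong solution on all of $[0,T]$.

We use Girsanov's theorem in the following standard form, proved in Appendix A.

**Lemma 3.1.** *Let $0<t\le T$. Let $b$ and $\gamma$ be admissible, with $\gamma$ bounded on bounded subsets of $[0,t)\times\mathbb R^d$. Suppose that the solutions $Y$ and $Y'$ of (3) with drifts $b$ and $b+q\gamma$ almost surely exist on $[0,t)$ and have limits at $t$. Then, for every Borel function $G\ge0$ on $C([0,t],\mathbb R^d)$,*
$$
\mathbb E\,G(Y')=\mathbb E\Big[G(Y)\exp\Big(\int_0^t\gamma(s,Y_s)^\top dW_s-\frac12\int_0^t\|\gamma(s,Y_s)\|^2ds\Big)\Big].
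$$

### 3.1. The guiding term is integrable

Fix $u$, and let $Z^\circ$ be the maximal solution of (2), with lifetime $\zeta$. Abbreviate
$$
f_t=f(t,Z^\circ_t),\qquad\theta_t=\theta_u(t,Z^\circ_t),\qquad\ell_t=\log g_u(t,Z^\circ_t),\qquad A_t=\int_0^t\|\theta_s\|\,ds .
$$
By Itô's formula and Lemma 2.1(i),
$$
d\ell_t=\big(f_t^\top\theta_t+\tfrac12\|\theta_t\|^2\big)\,dt+\theta_t^\top dW_t,\qquad t<\zeta. \tag{4}
$$
Both theorems below are derived from this identity.

**Theorem 3.1.** *Let Assumption 3.1 hold. For every $u\in S^{p-1}$, equation (2) has a unique strong solution on $[0,T)$, and $Z^\circ_T=\lim_{t\uparrow T}Z_t^\circ$ exists almost surely. Moreover, for some $\varepsilon>0$,*
$$
\sup_u\ \mathbb E\exp(\varepsilon A_T^2)<\infty .
$$

*Proof.* Let $w(t)=\frac12\sqrt{\tau(t)/T}$, so that $w\le\frac12$ and $\int_0^Tdt/w(t)=4T$. For $t<\zeta$ put
$$
S_t=1+\sup_{s\le t}\|Z^\circ_s\|,\qquad J_t=\int_0^tw(s)\|\theta_s\|^2ds,\qquad M_t=\int_0^tw(s)\,\theta_s^\top dW_s .
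$$
Let $\xi=\sup_{t<\zeta}\big(-M_t-\frac12[M]_t\big)\ge0$. The process $\exp(-M-\frac12[M])$ is a positive local martingale on $[0,\zeta)$ starting at one. The maximal inequality, applied along a localising sequence, gives
$$
\Pr(\xi>x)\le e^{-x},\qquad x\ge0. \tag{5}
$$

*Step 1: the weighted energy.* Integrating $w$ against (4) gives
$$
\int_0^tw\,d\ell=\tfrac12J_t+\int_0^tw(s)f_s^\top\theta_s\,ds+M_t\ \ge\ \tfrac18J_t-\int_0^t\|f_s\|^2ds-\xi .
$$
Here we used $wf^\top\theta\ge-\frac18w\|\theta\|^2-\|f\|^2$ and $M_t\ge-\xi-\frac12[M]_t\ge-\xi-\frac14J_t$.

On the other hand, $w$ is decreasing, so integration by parts and Lemma 2.1(ii) give
$$
\int_0^tw\,d\ell=w(t)\ell_t-w(0)\ell_0+\int_0^t|w'(s)|\,\ell_s\,ds\ \le\ cS_t .
$$
Indeed, $w\,(1+|\log\tau|)$ is bounded, $|w'|\,(1+|\log\tau|)$ is integrable on $[0,T)$, and $\ell_0=\log g_u(0,z_0)$ is bounded in $u$ by continuity.

Combining the two bounds with the Cauchy–Schwarz inequality and $\|f_s\|\le KS_s$, we obtain
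$$
A_t^2\le4TJ_t\le c\Big(\xi+S_t+\int_0^tS_s^2\,ds\Big). \tag{6}
$$

*Step 2: Gronwall's inequality.* Put $V=1+\xi+\sup_{s\le T}\|W_s\|^2$. Equation (2) gives $S_t\le c\big(\sqrt V+A_t+\int_0^tS_s\,ds\big)$. Squaring and inserting (6),
$$
S_t^2\le c\Big(V+S_t+\int_0^tS_s^2\,ds\Big).
$$
The middle term is absorbed using $cS_t\le\frac12S_t^2+\frac12c^2$ and $V\ge1$. Gronwall's inequality, followed by (6), now yields
$$
S_t^2+A_t^2\le cV\qquad\text{for all }t<\zeta .
$$

Thus $Z^\circ$ is almost surely bounded, so $\zeta=T$. The drift in (2) is integrable over $[0,T)$, so $Z_t^\circ$ converges as $t\uparrow T$. Finally, by (5) and the Gaussian tail of $\sup_{s\le T}\|W_s\|$, some exponential moment of $V$ is bounded uniformly in $u$. Since $A_T^2\le cV$, the last claim follows. ∎

### 3.2. Absolute continuity

Let $\mathbb P^\circ_u$ be the law of $Z^\circ$ on $\Omega$, and let $\mathbb P_u$ be a regular conditional law of the solution $Z$ of (1) given $U=u$. For $\omega\in\Omega$ define
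$$
\Psi^u_t(\omega)=\exp\Big(\int_0^tf(s,\omega_s)^\top q^\top\nabla_z\log g_u(s,\omega_s)\,ds\Big).
$$
By Theorem 3.1, the integral converges absolutely at $t=T$ for $\mathbb P_u^\circ$-almost every $\omega$. Where it does not converge, set $\Psi^u_T=1$.

**Theorem 3.2** (van der Meulen [11]). *Let Assumption 3.1 hold. Then $X_T\ne0$ almost surely, and $U$ has the $\varsigma$-density $h_u(0,z_0)=g_u(0,z_0)\,\mathbb E\,\Psi^u_T(Z^\circ)$. For $\varsigma$-almost every $u$, the laws $\mathbb P_u$ and $\mathbb P_u^\circ$ are equivalent, with*
$$
\frac{d\mathbb P_u}{d\mathbb P^\circ_u}=\frac{g_u(0,z_0)}{h_u(0,z_0)}\,\Psi^u_T, \tag{7}
$$
*and $CZ_T^\circ\in\{Ru:R>0\}$ almost surely.*

*Proof.* In the linear model $X_T$ is a nondegenerate Gaussian vector. Lemma 3.1, with $b=Bz$, $\gamma=f$ and $t=T$, therefore shows that $X_T\neq0$ almost surely under (1).

*Step 1: before time $T$.* Let $t<T$, and apply Lemma 3.1 with $Y=Z^\circ$, $Y'=Z$ and $\gamma=-\theta_u$. By (4), the exponential in the lemma equals
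$$
\exp\Big(\ell_0-\ell_t+\int_0^tf_s^\top\theta_s\,ds\Big)=\frac{g_u(0,z_0)}{g_u(t,Z_t^\circ)}\,\Psi_t^u(Z^\circ).
$$
Let $F\ge0$ on $\Omega$ and $\psi\ge0$ on $S^{p-1}$ be bounded and continuous. Take $G(\omega)=F(\omega_{\cdot\wedge t})\,g_u(t,\omega_t)$ and integrate against $\psi(u)\,\varsigma(du)$. This gives
$$
\mathbb E\Big[F(Z_{\cdot\wedge t})\int\psi(u)\,g_u(t,Z_t)\,\varsigma(du)\Big]=\int\psi(u)\,g_u(0,z_0)\,\mathbb E\big[F(Z^\circ_{\cdot\wedge t})\,\Psi^u_t(Z^\circ)\big]\,\varsigma(du). \tag{8}
$$

*Step 2: the limit $t\uparrow T$.* Suppose first that $F$ vanishes outside the ball of radius $n$ in $\Omega$. Whenever $F(Z^\circ_{\cdot\wedge t})\neq0$, we have $\|f_s\|\le K(1+n)$ for $s\le t$. Hence
$$
F(Z^\circ_{\cdot\wedge t})\,\Psi^u_t(Z^\circ)\le\|F\|_\infty\,e^{K(1+n)A_T}.
$$
By Theorem 3.1, the expectation of this bound is bounded uniformly in $u$, so dominated convergence applies to the right side of (8). On the left side we use Lemma 2.1(iii) and bounded convergence. The result is
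$$
\mathbb E\big[F(Z)\,\psi(U)\big]=\int\psi(u)\,g_u(0,z_0)\,\mathbb E\big[F(Z^\circ)\,\Psi^u_T(Z^\circ)\big]\,\varsigma(du).
$$
Monotone convergence removes the restriction on the support of $F$.

*Step 3: reading off the conditional law.* The products $\psi(u)F(\omega)$ determine finite measures on $S^{p-1}\times\Omega$. Hence the joint law of $(U,Z)$ is
$$
g_u(0,z_0)\,\Psi^u_T(\omega)\,\mathbb P^\circ_u(d\omega)\,\varsigma(du).
$$
Integrating out $\omega$ gives the stated density $h_u(0,z_0)$, which is positive and almost everywhere finite. Dividing by it gives (7), because regular conditional laws are almost everywhere unique. Since $\Psi^u_T>0$, the two laws are equivalent. For almost every $u$ we have $\mathbb P_u(U=u)=1$, and therefore also $\mathbb P_u^\circ(U=u)=1$. This is the last assertion. ∎

We end with two consequences. The first recovers the remaining assertion of [11, Theorem 6.1]. The second shows in particular that, for bounded $f$, the unbiased likelihood estimator $g_u(0,z_0)\Psi_T^u(Z^\circ)$ has finite variance.

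**Corollary 3.1.** *Let Assumption 3.1 hold.*

(i) *Let $Z^\star$ solve (2) with $f$ replaced by zero. For almost every $u$, its law is the conditional law $\mathbb L_u$ of the linear model given $U=u$, and for Borel $G\ge0$,*
$$
\mathbb E\,G(Z^\circ)=\mathbb E\Big[G(Z^\star)\exp\Big(\int_0^Tf(s,Z_s^\star)^\top dW_s-\frac12\int_0^T\|f(s,Z^\star_s)\|^2ds\Big)\Big].
$$
*In particular, $\mathbb P_u^\circ$ and $\mathbb L_u$ are equivalent.*

(ii) *If $f$ is bounded, then $\sup_u\mathbb E\big[\Psi_T^u(Z^\circ)^r\big]<\infty$ for every $r\in\mathbb R$.*

*Proof.* (i) Theorem 3.2 with $f\equiv0$ identifies the law of $Z^\star$. By Theorem 3.1, Lemma 3.1 applies with $t=T$, $b=Bz+q\theta_u$ and $\gamma=f$.

(ii) We have $|\log\Psi_T^u(Z^\circ)|\le\|f\|_\infty A_T$. Now apply Theorem 3.1. ∎

## Appendix A. Proof of Lemma 3.1

By monotone convergence, we may assume that $G$ vanishes on paths of supremum norm at least $n$. Let $\sigma=t\wedge\inf\{s:\|Y_s\|\ge n\}$, and let $D$ be the exponential in the lemma with $t$ replaced by $\sigma$. The process $\gamma(s,Y_s)\mathbf 1_{\{s<\sigma\}}$ is bounded. By Girsanov's theorem,
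$$
\widetilde W=W-\int_0^{\cdot\wedge\sigma}\gamma(s,Y_s)\,ds
$$
is a Brownian motion under the probability measure with density $D$.

Let $\widetilde Y$ solve (3) with drift $b+q\gamma$ and noise $\widetilde W$. Under the new measure it has the law of $Y'$. On $[0,\sigma]$ the process $Y$ solves the same equation, so $Y=\widetilde Y$ there by uniqueness. Consequently $G(Y)=G(\widetilde Y)$: the paths agree if $\sigma=t$, and both values are zero if $\sigma<t$. Thus $\mathbb E\,G(Y')=\mathbb E[G(Y)D]$. Since $\sigma=t$ whenever $G(Y)\ne0$, this is the claim. ∎
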